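# Rhythms in a cortical circuit model with distributed response rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cortical model of Goltsev, Lopes, Lee and Mendes, network oscillations are controlled by the ratio of two response rates, one excitatory and one inhibitory. We ask what its rate equations can do when the rates vary from neuron to neuron and nothing else changes. If every inhibitory neuron is faster than every excitatory one, all solutions converge. A steady state with excitatory gain at most 1 is stable for every distribution of rates. Suppose instead that this gain exceeds 1 and the net gain is below 1. Then $d$ undamped linear resonances require, and can be obtained with, a ratio of fastest to slowest rate of order $d^4$. At net gain 1 the order is $d^2$. When the net gain is below 1 and the Hessian of the activation function is nonzero, the rates alone can also be chosen to give $d$ weak rhythms whose slowly varying powers follow any prescribed vector field, with arbitrarily small $C^1$ error. This yields any number of stable limit cycles, and chaos with any number of positive Lyapunov exponents.

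## Introduction

Cortical activity contains several rhythms at once, and their powers rise and fall. In population models of Wilson–Cowan type [1], a rhythm comes from fast excitation followed by slow inhibition. Goltsev, Lopes, Lee and Mendes [2] analyzed this mechanism in a sparse random network of stochastic neurons, introduced in [3]. Their excitatory and inhibitory neurons share one activation function and respond to it at different rates. The ratio $\alpha$ of these rates does not affect the steady states, but it decides whether they give way to oscillations. The equations are planar, so a steady state has at most one resonance and chaos is impossible.

The inverse rates represent first-spike latencies, which range from about 6 to 100 ms in cortex [4]. It is therefore natural to replace $\alpha$ by a distribution of rates. This leaves the synapses, the noise and the steady states unchanged, and all neurons still follow a single scalar drive. How much dynamics can timing alone produce?

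Chaos in Wilson–Cowan models has been obtained by adding homeostatic plasticity [5] or a refractory state [6]. Beiran et al. [7] approximate general dynamics by designing the connectivity, with a rank equal to the dimension of the target. Che and Forni [8] consider parallel fast positive and slow negative feedback channels, but seek conditions for a single oscillation. Closest to our last theorem are the realization results for scalar delay equations of Faria and Magalhães [9] and of Choi and LeBlanc [10]. The latter realize the amplitude equations of a multiple Hopf bifurcation to any order by choosing the nonlinear terms. Here the nonlinearity is given, and even the linear part is restricted to mixtures of exponential relaxations with fixed total weights. Frequency as a substitute for wiring was proposed by Hoppensteadt and Izhikevich [11] for externally driven oscillators.

Below we first give two conditions that exclude oscillations (Theorem 1). We then find the order of the spread of rates needed for $d$ resonances (Theorem 2). Finally, we show that at a steady state which passes through a Hopf point of [2] for some $\alpha$, and where the activation function has nonzero Hessian, distributed rates produce arbitrary slow dynamics of weak rhythms (Theorem 3). All results concern the rate equations of the infinite network.

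## Cortical circuit model with distributed rates

At rate $\mu$, a neuron compares its input with a threshold $\Omega$ and becomes active or inactive accordingly. Let $\rho_e,\rho_i$ be the fractions of active excitatory and inhibitory neurons. In [2], the input reaches the threshold with probability
$$\Psi(\rho_e,\rho_i)=\mathrm{Prob}(n_e+Jn_i+\xi\ge\Omega).$$
The three variables are independent. The spike counts $n_e,n_i$ are Poisson with means $g_e\tilde c\rho_e$ and $g_i\tilde c\rho_i$, where $g_e,g_i$ are the population fractions and $\tilde c$ is the effective mean degree. The noise $\xi\in\mathbb Z$ has weights proportional to $\exp[-(\xi-\langle n\rangle)^2/2\sigma^2]$. We take the excitatory efficacy as the unit, as in [4], and $J\le-1$. The function $\Psi$ is analytic, and on the unit square
$$0<\Psi<1,\qquad \partial_e\Psi>0,\qquad \partial_i\Psi<0 .\tag{1}$$
Our theorems use only smoothness and (1).

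Divide each population into finitely many classes, independently of the wiring. Class $l$ has rate $\mu_l>0$ and makes up a fraction $p_l>0$ of its population. We call these data a *rate distribution*. The class activities $x_l\in[0,1]$ obey
$$\dot x_l=\mu_l[\Psi(\rho_e,\rho_i)-x_l],\qquad \rho_e=\sum_{\rm exc}p_lx_l,\quad \rho_i=\sum_{\rm inh}p_lx_l .\tag{2}$$
With one class of each type, this is the rate equation of [2] without stimulus.

In a steady state all $x_l$ equal a root $\rho_*$ of $\rho=\Psi(\rho,\rho)$. At $(\rho_*,\rho_*)$ define
$$A=\partial_e\Psi,\qquad B=-\partial_i\Psi,\qquad \Delta_0=1-A+B .$$
We call $A$ the excitatory gain and $A-B$ the net gain. The Jacobian of (2) is a rank-one perturbation of a diagonal matrix. Its characteristic polynomial is $\Delta(s)\prod_l(s+\mu_l)$, where
$$\Delta=1-AK_e+BK_i,\qquad K_e(s)=\sum_{\rm exc}\frac{p_l\mu_l}{s+\mu_l},\quad K_i(s)=\sum_{\rm inh}\frac{p_l\mu_l}{s+\mu_l}.$$
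Thus every eigenvalue is a zero of $\Delta$ or one of the $-\mu_l$, and $\Delta(0)=\Delta_0$.

The two-class model has a Hopf point for some $\alpha=\mu_i/\mu_e$ exactly when $A>1$ and $\Delta_0>0$. The critical value is $\alpha=(A-1)/(1+B)$. The equality $\Delta_0=0$ holds at the limit points of its first-order transition. Both kinds of point are located numerically in [4].

We will construct $\Delta$ in the form
$$F(s)=F(\infty)-\sum_l\frac{w_l\mu_l}{s+\mu_l},\tag{3}$$
and call the real number $w_l$ the *weight* at the rate $\mu_l$. Write $w_l^\pm=\max(\pm w_l,0)$.

**Lemma 1.** *If $F(\infty)=1$, $F(0)=\Delta_0$ and $W=\sum_lw_l^+<A$, then $F=\Delta$ for a rate distribution with the rates $\mu_l$.*

*Proof.* Choose $\pi_l>0$ with sum 1. Give the rate $\mu_l$ to the fractions
$$\frac{w_l^++(A-W)\pi_l}{A}\quad\text{and}\quad\frac{w_l^-+(A-W)\pi_l}{B}\tag{4}$$
of the excitatory and inhibitory neurons, respectively. Both families sum to 1 because $\sum_l w_l=A-B$. ∎

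## Absence of oscillations

**Theorem 1.** *(a) A steady state with $A\le1$ is linearly stable for every rate distribution.*

*(b) If every inhibitory rate exceeds every excitatory rate, every solution of (2) converges to a steady state.*

*Proof.* (a) For $\operatorname{Re}s\ge0$ we have $|K_e|\le1$ and $\operatorname{Re}K_i>0$. Hence $\operatorname{Re}\Delta>0$.

(b) Choose $\mu_0$ strictly between the two groups of rates. Add a variable with $\dot y=\mu_0(\Psi-y)$ and $y(0)\in[0,1]$, and define $z_l$ by
$$x_l=(\mu_l/\mu_0)\,y+(1-\mu_l/\mu_0)\,z_l .$$
Then $\dot z_l=\mu_l(y-z_l)$, and (1) gives $\partial\dot y/\partial z_l>0$ for both types of class. So the system for $(y,z)$ is cooperative and irreducible on a convex domain. By Hirsch's non-ordering theorem [12], the limit set $S$ of a solution contains no two distinct points that are ordered coordinatewise.

Let $\bar y$ be the mean of $y$ under an ergodic invariant measure on $S$, and let $c<\bar y$. Along a typical orbit, $Y(t)=\int_0^t(y-c)$ tends to $-\infty$ as $t\to-\infty$. Let $t$ maximize $Y$ on $(-\infty,0]$. Then $y(t)\ge c$, and integration by parts gives
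$$z_l(t)-c=\int_0^\infty\mu_l^2e^{-\mu_lr}[Y(t)-Y(t-r)]\,dr\ge0 .$$
Letting $c\uparrow\bar y$, we find a point of $S$ with all coordinates at least $\bar y$. Similarly, there is one with all coordinates at most $\bar y$. By non-ordering, both equal $P=(\bar y,\dots,\bar y)$. If $\dot y\ne0$ at $P$, all coordinates would move away from $\bar y$ in the same direction, contradicting non-ordering. So $P$ is an equilibrium.

The Jacobian at $P$ is diagonally similar to a symmetric matrix. Deleting its $y$ row and column leaves $\operatorname{diag}(-\mu_l)$. By interlacing, all its eigenvalues except possibly the largest are negative. The largest has a positive eigenvector, by Perron–Frobenius. If it is negative, then $S=\{P\}$. Otherwise the local center-unstable manifold is a curve whose points near $P$ are ordered with $P$.

Suppose that $S\ne\{P\}$. The solution then comes arbitrarily close to $P$ and repeatedly leaves a small ball around it. A limit of the exit points lies in $S\setminus\{P\}$ and has its backward orbit in the ball. It therefore lies on that curve, which contradicts non-ordering. ∎

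## Number of resonances and spread of rates

A weak modulation of the noise at frequency $\omega$ produces a response of $\rho_e$ proportional to $K_e(i\omega)/\Delta(i\omega)$. Each pair of imaginary eigenvalues is thus a divergent resonance of the kind studied in [2]. Define the *spread* as $\Lambda=\max\mu_l/\min\mu_l$.

**Theorem 2.** *Let $A>1$. The following hold with a constant $C$ depending only on $A$ and $B$.*

*(a) Let $\Delta_0>0$. For every rate distribution, at most $C\Lambda^{1/4}$ eigenvalues, counted with multiplicity, have nonnegative real part. For every $d\ge1$, some distribution with $\Lambda\le Cd^4$ has $d$ pairs of simple imaginary eigenvalues, all other eigenvalues being negative.*

*(b) Let $\Delta_0=0$. The same holds with $C\Lambda^{1/2}$ and $Cd^2$, except that there is also an eigenvalue $0$.*

Jensen's formula and nodes placed at squares are used for a related problem, on zeros of polynomials with bounded coefficients, by Borwein, Erdélyi and Kós [13].

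**Lemma 2.** *Let $F$ have the form (3), with $0<\mu_l\le b$, $F(\infty)\ne0$ and $\sum|w_l|\le V|F(\infty)|$. For $0<t\le b$, it has at most $\sqrt{b/t}\,\log[256(1+V)]$ zeros with $\operatorname{Re}s\ge0$ and $|s|\ge t$.*

*Proof.* Normalize $F(\infty)=1$, and write $F=F(0)+f_+-f_-$ with $f_\pm=\sum w_l^\pm s/(s+\mu_l)$. On the Riemann sphere slit along $[-b,0]$, each $f_\pm$ vanishes identically or omits $(-\infty,0]$. Hence $|f_\pm|^{1/4}\le\sqrt2\operatorname{Re}f_\pm^{1/4}$. So $|F|^{1/4}$ has a harmonic majorant whose value at infinity is at most $4(1+V)^{1/4}$.

The map $s=b(1-\zeta)^2/4\zeta$ takes the unit disc onto the slit sphere. Put $g=\log(1/|\zeta|)$. Jensen's formula and concavity of the logarithm bound the sum of $g$ over the zeros by $\log[256(1+V)]$. At each zero being counted,
$$\cosh g=(|s|+|s+b|)/b\ge1+t/b,$$
so $g\ge\sqrt{t/b}$. ∎

*Proof of the upper bounds.* In (a), rescale time so that the rates lie in $[1/b,b]$, with $b=\Lambda^{1/2}$. Every function (3) satisfies
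$$F(1/s)=F(0)+\sum_l\frac{w_l\mu_l^{-1}}{s+\mu_l^{-1}}.\tag{5}$$
Apply Lemma 2 with $t=1$ to both $\Delta(s)$ and $\Delta(1/s)$.

In (b), rescale the rates into $[2,2\Lambda]$. The function $\Delta(s-1)$ has the form (3) with $V=2(A+B)$. Apply Lemma 2 with $t=1$ and $b=2\Lambda$.

*Proof of the lower bounds.* For $0<\gamma\le1/2$ and $M>0$, put $\mu_0=M/\gamma^2$ and $\mu_l=M/l^2$ for $1\le l<n$. The weights of $\prod_{l=0}^{n-1}s/(s+\mu_l)$ are $v_l=\prod_{j\ne l}\mu_l/(\mu_l-\mu_j)$. They satisfy $1\le v_0\le\pi\gamma/\sin\pi\gamma$ and, for $l\ge1$,
$$|v_l|=\frac{2\gamma^2}{l^2-\gamma^2}\,\frac{(n-1)!^2}{(n-1-l)!\,(n-1+l)!}\le\frac{3\gamma^2}{l^2}e^{-l^2/2n}.\tag{6}$$
So $\sum|v_l|=1+O(\gamma^2)$, uniformly in $n$.

For (b), take $n=2d+1$ and
$$F=s\prod_{j=1}^d(s^2+\omega_j^2)\Big/\prod_l(s+\mu_l).$$
As the distinct positive $\omega_j$ tend to zero, the weights tend to the $v_l$. Lemma 1 applies for a small $\gamma$ depending only on $A$. The spread is $4d^2/\gamma^2$.

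For (a), let $H=2\max(\Delta_0,1/\Delta_0)$. Choose distinct $\omega_j>0$ with $\prod\omega_j^2=\Delta_0$ and $\omega_j^{\pm2}\le H$. Take $n=d$, $M=2(H+1)d^2$ and
$$F(s)=\frac{\prod_{j=1}^d(s^2+\omega_j^2)}{\prod_{l=0}^{d-1}(s+\mu_l)(s+1/\mu_l)} .$$
Then $F(\infty)=1$ and $F(0)=\Delta_0$. The weight at $\mu_l$ is $v_l$ multiplied by
$$\prod_{j=1}^d(1+\omega_j^2/\mu_l^2)\Big/\prod_{j=0}^{d-1}(1-1/\mu_j\mu_l).$$
Since all $\mu_j\ge2$, this factor lies between 1 and $\exp[(H+1)d/\mu_l]$. The latter equals $e^{l^2/2d}$ for $l\ge1$ and $e^{\gamma^2/2d}$ for $l=0$. By (6), the weight at $\mu_0$ is $1+O(\gamma^2)$ and positive, and the weights at the other $\mu_l$ have absolute sum $O(\gamma^2)$.

The function $F(1/s)/\Delta_0$ has the same form as $F$, with $\omega_j$ replaced by $1/\omega_j$. By (5), the weight of $F$ at $1/\mu_0$ is therefore negative, and its weights at the other $1/\mu_l$ have absolute sum $O(\Delta_0\gamma^2)$. Hence $W<A$ for a small $\gamma$ independent of $d$. Lemma 1 applies, with spread $M^2/\gamma^4=O(d^4)$. ∎

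## Arbitrary dynamics of the powers of rhythms

**Theorem 3.** *Suppose that $A>1$, $\Delta_0>0$, and the Hessian of $\Psi$ at the steady state is not the zero matrix. Let $\omega_1,\dots,\omega_d>0$ be rationally independent. Let $X$ be a $C^1$ vector field on $(0,\infty)^d$, let $\mathcal V\subset(0,\infty)^d$ be a compact domain, and let $\epsilon_0>0$.*

*There is a rate distribution for which (2) has a locally invariant, exponentially attracting manifold of dimension $2d$ near the steady state. Part of this manifold has coordinates $(I,\theta)\in\mathcal V\times\mathbb T^d$, in which*
$$\dot I=\kappa[Y(I)+\kappa f(I,\theta)],\qquad \dot\theta=\omega+h(I)+\kappa^2g(I,\theta),\tag{7}$$
$$\rho_e=\rho_*+a_0\Big[\sum_j\sqrt{I_j}\cos\theta_j+h_0(I,\theta)\Big].\tag{8}$$
*Here $a_0\ne0$ and $0<\kappa<\epsilon_0$. The $C^1$ norms of $Y-X,f,g,h$ and the supremum of $|h_0|$ are below $\epsilon_0$.*

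The Hessian condition can always be met by arbitrarily small changes of $\langle n\rangle$ and $\tilde c$. To see this, fix the two Poisson means and write $\Psi=T(\langle n\rangle)$. An extra excitatory spike acts as a unit shift of $\langle n\rangle$, so $\partial_e^2\Psi$ is proportional to the second difference of $T$ with step 1. Since $T$ is analytic, bounded and strictly increasing, this difference has only isolated zeros. Move $\langle n\rangle$ off such a zero, put $\rho_*=T(\langle n\rangle)$, and adjust $\tilde c$ to preserve the Poisson means.

The idea of the proof is that the nonlinearity generates all combination frequencies $k\cdot\omega$, $k\in\mathbb Z^d$. A phase shift at one of them feeds or drains the rhythms that produced it. We use the rates to set these phase shifts independently.

*Proof.* Choose polynomials $P_j$, of degree at most $m_0$, such that $Y_j=I_jP_j(I)$ is sufficiently $C^1$-close to $X_j$ on $\mathcal V$. Put $m=2m_0+2$. Write $|k|=\sum|k_j|$, and let $e_j$ be the unit vectors. The points $ik\cdot\omega$ are distinct.

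**Step 1: a filter with prescribed phase shifts.** The parameters are a small $\lambda\in\mathbb R^d$ and small real numbers $\eta_k=-\eta_{-k}$, for $2\le|k|\le2m+1$. We construct real rational functions $R(s)$, continuous in these parameters, with the following properties:

- The poles are fixed, simple and negative, $R(\infty)=1$, and $R(0)>0$.
- There are simple zeros at $\lambda_j\pm i\omega_j$. All other zeros lie in a fixed half-plane $\operatorname{Re}s\le-c<0$.
- For $\lambda=0$,
$$R(s)=1+i\eta_k+O\big((s-ik\cdot\omega)^{m+1}\big),\qquad R(s)=-i(s-i\omega_j)+O\big((s-i\omega_j)^{m+1}\big).\tag{9}$$

Put
$$R=S\prod_{j=1}^d\frac{(s-\lambda_j)^2+\omega_j^2}{(s+2j-1)(s+2j)},$$
with $S$ independent of $\lambda$. Then (9) and its conjugate prescribe finitely many Taylor coefficients of $S$ at nonreal points. These data are symmetric under conjugation, are affine in $\eta$, and have nonzero constant terms.

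By Hermite interpolation of the numerator, any symmetric data can be matched by a real combination of sufficiently many preassigned functions $1/(s+\mu)$, $\mu>0$. Let $\varphi$ be such a combination matching the logarithm of the data for $\eta=0$. Take $n$ large and then $\tau>0$ small. The product $\prod_{j=1}^n[1+\varphi(s+j\tau)/n]$ has simple negative poles and approximates $e^\varphi$ uniformly on a half-plane $\operatorname{Re}s\ge-c$. It is therefore bounded away from zero there.

Adding a small interpolating combination, affine in $\eta$, makes the Taylor coefficients exact and gives $S$. All its poles can be chosen different from $-1,\dots,-2d$. Since $S(\infty)=1$ and $S$ has no zero on $[0,\infty)$, we have $R(0)>0$.

**Step 2: realization by rates.** For small $\epsilon>0$ put
$$\Delta(s)=R(s)\,\frac{\epsilon s+\epsilon^2\Delta_0/R(0)}{s+\epsilon^2}\;\frac{1+\epsilon s}{1+\epsilon^2s}.\tag{10}$$
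Then $\Delta(\infty)=1$, $\Delta(0)=\Delta_0$, and the two new zeros are negative. As $\epsilon\to0$, the weight at $\epsilon^{-2}$ tends to 1, the weight at $\epsilon^2$ tends to $-\Delta_0$, and all other weights are $O(\epsilon)$. Thus $W\to1<A$, and Lemma 1 applies.

In (4), let $\pi_l$ tend to $\beta\in[0,1]$ at the rate $\epsilon^{-2}$ and to $1-\beta$ at the rate $\epsilon^2$. Then
$$\Delta/\epsilon\to R,\qquad K_e\to\bar K_e=\frac{1+(A-1)\beta}{A},\qquad K_i\to\bar K_i=\frac{(A-1)\beta}{B}.\tag{11}$$
The convergence is uniform in the parameters and locally uniform for $s\notin(-\infty,0]$.

Let $\Psi_2$ be the Taylor series of $\Psi$ at the steady state with its constant and linear terms removed, and let $Q\ne0$ be its quadratic part. As $\beta$ varies, $(\bar K_e,\bar K_i)$ moves on a line that misses the origin. We can therefore fix $\beta$ so that $q=Q(\bar K_e,\bar K_i)\ne0$.

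**Step 3: a formal equation.** We work with polynomials in $z,\bar z\in\mathbb C^d$, modulo terms of degree greater than $2m+1$. Put $r_j=|z_j|^2$. For a polynomial $U$, let $U_k$ collect its monomials $z^a\bar z^b$ with $a-b=k$.

Prescribe real polynomials $\Gamma_j(r)$ of degree at most $m$ with small coefficients, and set $\lambda_j=\Gamma_j(0)$. The unknowns are:

- a real-valued polynomial $U$ with no constant term and with $U_{e_j}=z_j$;
- real polynomials $\Phi_j(r)$ and $E_j(r)$ of degree at most $m$, with $\Phi_j(0)=\omega_j$ and $E_j(0)=0$.

Let $\mathcal D$ be differentiation along the vector field $\dot z_j=(\Gamma_j+i\Phi_j)z_j$. Consider the equation
$$\frac1\epsilon\Delta(\mathcal D)U=\frac q{\epsilon^2}\Psi_2\Big(\frac\epsilon qK_e(\mathcal D)U,\frac\epsilon qK_i(\mathcal D)U\Big)+i\sum_jE_j(z_j-\bar z_j).\tag{12}$$
We will choose $\eta$ so that the defect $E$ vanishes.

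The operator $\mathcal D$ is triangular on monomials, with diagonal entries
$$s_{ab}=(a+b)\cdot\lambda+i(a-b)\cdot\omega .$$
For fixed $\epsilon$ and small $\lambda$, these avoid all poles, so (12) is well defined. It holds in degree one, and it can be solved degree by degree as follows.

If $a-b\notin\{\pm e_j\}$, the new coefficient of $z^a\bar z^b$ in $U$ enters with the nonzero factor $\Delta(s_{ab})/\epsilon$. At the monomial $z_jr^\nu$, the new real coefficients enter as $i\chi\Phi_{j,\nu}-iE_{j,\nu}$. Here $\chi$ is the divided difference of $\Delta/\epsilon$ between $\lambda_j+i\omega_j$ and $\lambda_j+i\omega_j+2\nu\cdot\lambda$. For small $\epsilon$, and then small $\lambda$, it is close to $-i$. So both real coefficients are determined. All other terms are known from lower degrees.

Hence (12) has a unique solution. It is continuous in $(\Gamma,\eta)$, for $\eta$ in a fixed ball and $\Gamma$ in a neighborhood of zero depending on $\epsilon$. Let $E^\epsilon(\Gamma,\eta)$ be the vector of coefficients of $E$.

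**Step 4: removing the defect.** First set $\Gamma=0$. Then $\mathcal D$ acts on $U_k$ as multiplication by $ik\cdot\Phi(r)$. In particular, $U_0$ is multiplied by $\Delta_0/\epsilon$ on the left of (12), and $K_e(\mathcal D)U_0=K_i(\mathcal D)U_0=U_0$.

Let $\epsilon\to0$. By (9), (11) and induction on the degree, the solution converges, uniformly in $\eta$, to the solution of
$$U_0=0,\qquad(1+i\eta_k)U_k=(U^2)_k\quad(|k|\ge2),\qquad(\Phi_j-\omega_j-iE_j)z_j=(U^2)_{e_j}.\tag{13}$$
Denote its defect by $E^0(\eta)$, a smooth function of $\eta$.

Let $\theta_j=\arg z_j$. The average of $U^2\,\partial U/\partial\theta_j$ over the angles is zero, so $\sum_kk_j\overline{U_k}(U^2)_k=0$. Substitute (13) and pair $k$ with $-k$. This gives
$$2r_jE_j^0=\sum_{|k|\ge2}k_j\eta_k|U_k|^2\tag{14}$$
through degree $m+1$ in $r$. This is a form of the Manley–Rowe relations [14]. In particular, $E^0(0)=0$.

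At $\eta=0$, the lowest monomial of $U_k$ has degree $|k|$. Its coefficient $c_k$ satisfies $c_{\pm e_j}=1$ and $c_k=\sum c_{k'}c_{k''}$, summed over nonzero $k',k''$ with $k'+k''=k$ and $|k'|+|k''|=|k|$. So $c_k$ is positive and depends only on $\nu=(|k_1|,\dots,|k_d|)$. Thus
$$|U_k|^2=c_\nu^2r^\nu(1+O(r)).$$

Restrict $\eta$ to the family
$$\eta_k=\sum_{j:\,k_j\ne0}t_{\nu,j}\operatorname{sign}k_j\quad(2\le|k|\le m+1),$$
with all other $\eta_k$ zero. There is one parameter $t_{\nu,j}$ for each coefficient of $E$, namely that of $r^\nu$ in $r_jE_j$. Differentiate (14) at $t=0$ and sum over the signs of the entries of $k$. If $\nu$ has $n_\nu$ nonzero entries, we obtain
$$\frac{\partial(2r_lE_l^0)}{\partial t_{\nu,j}}=2^{n_\nu}\nu_jc_\nu^2\,\delta_{lj}\,r^\nu+\text{terms of higher degree}.$$
The Jacobian of $t\mapsto E^0$ is therefore triangular and invertible.

On a small closed ball in $t$, the map $E^0$ has no boundary zeros and has Brouwer degree $\pm1$. Fix $\epsilon$ so small that the same holds for $E^\epsilon(0,\cdot)$. By continuity it holds for $E^\epsilon(\Gamma,\cdot)$ whenever $\Gamma$ is sufficiently small. Hence *for every sufficiently small $\Gamma$, some $t$ in the ball gives $E=0$.* We also take $\epsilon$ small enough that each $K_e(i\omega_j)$ is as close to $\bar K_e$ as (8) requires.

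**Step 5: the invariant manifold.** For small $\delta>0$ put
$$\kappa=\delta^{m_0+1},\qquad\Gamma_j(r)=\tfrac12\kappa P_j(r/\delta).$$
These polynomials have coefficients $O(\delta)$, so Step 4 supplies a $t$ with $E=0$. Let $\delta\to0$ along a sequence on which $t$ converges. The rates are now fixed, and the fractions $p_l$ converge.

Put $u=\epsilon U/q$ and $\hat x_l(z)=\rho_*+\mu_l(\mu_l+\mathcal D)^{-1}u$. Equation (12) says that $\Psi=\rho_*+u$ at $\hat x$. Hence $\mathcal D\hat x_l=\mu_l(\Psi-\hat x_l)$ through degree $2m+1$.

The limiting system has simple eigenvalues $\pm i\omega_j$, and all its other eigenvalues have negative real part. We use the center manifold theorem with parameters [15]. It gives, for all nearby $p_l$ and in a fixed neighborhood of the steady state, a locally invariant manifold of dimension $2d$ through that state. The manifold is $C^{2m+4}$, jointly with the parameters, and attracts exponentially with asymptotic phase.

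Choose coordinates $(v,w)$, centered at the steady state, in which this manifold is $w=0$. Then $\dot w=\mathsf M(v,w)w$, and the spectrum of $\mathsf M(0,0)$ stays in a fixed half-plane $\operatorname{Re}s\le-c'<0$. The Taylor polynomial of $w\circ\hat x$ satisfies $\mathcal Dw=\mathsf Mw$ through degree $2m+1$. Its lowest nonzero term would make some $s_{ab}$ an eigenvalue of $\mathsf M(0,0)$. This is impossible for small $\delta$, so $w\circ\hat x=O(|z|^{2m+2})$.

The linear part of $\hat x$ maps onto the real eigenspace of the eigenvalues $\lambda_j\pm i\omega_j$. So $v=v(\hat x(z))$ defines coordinates $z$ on the manifold. In these coordinates,
$$\dot z_j=(\Gamma_j(r)+i\Phi_j(r))z_j+O(|z|^{2m+2}).$$
The remainder has first derivatives $O(|z|^{2m+1})$, and both bounds are uniform in $\delta$.

Substitute $z_j=\sqrt{\delta I_j}\,e^{i\theta_j}$. On $\mathcal V\times\mathbb T^d$ the remainders in $\dot I$ and $\dot\theta$ have $C^1$ norm
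$$O(\delta^{m+1/2})=O(\kappa^2\delta^{1/2}).$$
Also, $h=\Phi(\delta I)-\omega$ is $O(\delta)$ in $C^1$. This proves (7). Finally,
$$\rho_e-\rho_*=\frac{2\epsilon}{q}\operatorname{Re}\sum_jK_e(\lambda_j+i\omega_j)z_j+O(|z|^2),$$
which gives (8) with $a_0=2\bar K_e\epsilon\sqrt\delta/q$. ∎

If $X$ points strictly into $\mathcal V$ along a smooth boundary and $\epsilon_0$ is small, then $\mathcal V\times\mathbb T^d$ is forward invariant. It then attracts an open set of initial states of (2).

**Corollary.** *Under the assumptions of Theorem 3 on the steady state, let $n\ge1$. Some rate distribution gives at least $n$ stable limit cycles. Another gives an attractor on which every invariant probability measure has at least $n$ positive Lyapunov exponents.*

*Proof.* For the first claim take $d=1$ and a field $X$ with $n$ hyperbolic sinks. By (7), $\kappa^{-1}dI/d\theta$ is $C^1$-close to $X/\omega$. The return map therefore contracts an interval around each sink into itself.

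For the second claim, suspend a hyperbolic toral automorphism with $n$ expanding directions. Embed the resulting flow in some $(0,\infty)^d$ as a normally attracting invariant manifold of a field $X$. Let $\mathcal V$ be a small trapping neighborhood. With time $\kappa t$ and lifted angles $\kappa\theta$, system (7) is uniformly $C^1$-close to the product field $(X(I),\omega)$ on $\mathcal V\times\mathbb R^d$. A fixed-time map of this product flow has a strictly invariant, uniformly expanded cone field containing $n$-dimensional subspaces. This property persists under small uniform $C^1$ perturbations and gives the claim. ∎

## Conclusion

For a steady state with net gain below 1 and nonzero Hessian, the excitatory gain separates two extremes. If it is at most 1, no distribution of response rates can destabilize the state. If it exceeds 1, the two-rate model of [2] offers a single Hopf mode, whereas distributed rates can make the powers of many weak rhythms follow any prescribed flow. The spread of rates needed for $d$ undamped resonances grows as $d^4$, and falls to $d^2$ at the limit points of the first-order transition.

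Theorem 2 concerns linear modes. The distributions in Theorem 3 are finely tuned, and we have not estimated their spread. It remains open how the dimension of attractors of (2) is limited by $\Lambda$, and how large a finite network must be to display these dynamics.
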